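# Coefficient inequalities for non-negative polynomials with application to minimax intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the non-negativity of a Poisson intensity can change the minimax rate over a trigonometric ellipsoid. For monotone weights it cannot. If the spectrum consists of the signed sums of at most $r\ge2$ out of $d$ lacunary frequencies, the model has dimension of order $d^r$, yet consistent estimation from $n$ copies is possible exactly when $n/d^{\lfloor r/2\rfloor}\to\infty$. The proof rests on a dimension-free inequality for the coefficients of non-negative polynomials on the discrete cube.

**Keywords.** Poisson point process, minimax risk, non-negative polynomial, lacunary spectrum, metric entropy

## 1. Introduction

The intensity of a Poisson point process (PPP) is a non-negative function. Orthogonal series estimators ignore this constraint, and in minimax theory it usually appears only as an obstacle to constructing hypotheses. Kroll [Kro16] studies $n$ independent copies of a PPP on $[0,1]$ whose intensity lies in a trigonometric ellipsoid with weights $\gamma_j$. His lower bound assumes $\sum_j\gamma_j^{-2}<\infty$, and he observes that this serves only to keep his test intensities non-negative. Under this condition the ellipsoid is bounded in the supremum norm, so adding a constant removes the sign constraint. Once summability is dropped, can non-negativity change the minimax rate, and by how much?

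The answer has two parts. In the first, we prove an inequality for the coefficients of non-negative polynomials of degree $r$ on $\{-1,1\}^m$. It implies that those with mean one have metric entropy of order $m^{\lfloor r/2\rfloor}\epsilon^{-2}$, down to a polynomially small scale $\epsilon$. In the second, we turn to intensities. For monotone weights the classical rate holds without further conditions. If the same weights are placed on sums of lacunary frequencies, non-negativity can reduce the necessary sample size to the square root of the dimension or below.

Coefficient inequalities of this kind begin with Sidon's theorem: a lacunary Fourier series that is bounded on one side converges absolutely [Zyg59, Chapter VI]. This settles degree one, where the statistical problem becomes estimation over an $\ell_1$-ball [DJ94]. For *bounded* polynomials of higher degree there is the Bohnenblust–Hille inequality [BH31, Ble01]. Eskenazis and Ivanisvili [EI22] used it to learn such polynomials from logarithmically many observations, and their entropy is studied in [EIS23].

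These results do not extend to a one-sided bound, because squares of polynomials of degree $\lfloor r/2\rfloor$ already form a much larger class. For non-negative polynomials, Bonami's inequality [Bon70] bounds the Euclidean norm of the coefficients by a multiple of the mean (see [OZ18] for an application). This gives entropy of order at most $m^r$ at a fixed scale. We know of no earlier determination of the correct exponent.

Our result says that, at such scales, non-negative polynomials are no more numerous than sums of squares. It contrasts with Blekherman's theorem [Ble06] that, among forms of fixed degree at least four, they are far more numerous in the sense of volume. The idea of splitting a polynomial into products of lower degree and a spectrally small remainder is borrowed from the structure theory of Gaussian polynomials [Kan17, DS14]. The new step is to show that this remainder is almost orthogonal to every non-negative polynomial, with a bound that is linear in the leading spectral norm.

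On the statistical side, Reynaud-Bouret [RB03] obtains lower bounds for intensities by localized perturbations. Efromovich [Efr09] shows that the usual lower bound persists for Sobolev densities of order below $1/2$. The effect of positivity on sparse Poisson inverse problems is examined in [JRW15]. Our rate for $r=2$ resembles the one known for positive matrices of trace one [KX15]. Entropy alone does not control the $L^2$-risk for unbounded densities [Bir14], so we combine a minimum distance estimator [Yat85] with medians of means [NY83].

Section 2 states the results on polynomials. Section 3 introduces the statistical model and treats monotone weights and lacunary spectra in turn. The proofs are in the appendices.

## 2. Inequalities for non-negative polynomials

Fix integers $m\ge r\ge2$ and put
$$s=\lfloor r/2\rfloor .$$
Functions on $\{-1,1\}^m$ are identified with multilinear polynomials. The mean $\bar F$, the inner product and the norm $\|F\|$ refer to the uniform distribution. Let $\mathcal P$ be the cone of non-negative functions of degree at most $r$. In this section and in Appendices A and B, the constants $c,C>0$ and those in $\lesssim$ and $\asymp$ depend only on $r$.

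Every $F\in\mathcal P$ has an expansion
$$F(x)=\sum_{j=0}^r\langle T_j,x^{\otimes j}\rangle,\qquad \|F\|^2=\sum_{j=0}^r j!\,|T_j|^2 .$$
Here $T_j\in(\mathbb R^m)^{\otimes j}$ is symmetric and vanishes whenever two indices coincide, and $|\cdot|$ is the Euclidean norm of an array.

Let $w\in(\mathbb R^m)^{\otimes j}$. For $I\subset[j]=\{1,\dots,j\}$, let $w_I$ be the matrix whose rows are indexed by the positions in $I$ and whose columns are indexed by the other positions. Write $\|w\|_I$ for its operator norm. A *slice at position* $a$ is an array obtained by fixing the $a$-th index. Define
$$\mu_a(w)=\max_{a\in I,\ |I|=s}\|w\|_I,$$
with $\max\emptyset=0$. Let $\nu_a(w)$ be the largest of the Euclidean norms of the slices at position $a$ and of the numbers $\|w\|_I$ with $a\in I$ and $|I|<s$.

The following theorem is proved in Appendix A.

**Theorem 2.1.** *Let $F\in\mathcal P$, $1\le a\le j\le r$ and $w\in(\mathbb R^m)^{\otimes j}$.*

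a) *We have*
$$|\langle T_j,w\rangle|\le C\bar F\,\big(\mu_a(w)+\nu_a(w)^{1/6}|w|^{5/6}\big).$$

b) *If $r\in\{2,3\}$, then $|\langle T_j,w\rangle|\le C\bar F\,(\log 2m)^{r-2}\mu_a(w)$.*

**Remark 2.2.** Bonami's inequality gives the bound $C\bar F|w|$. Part a) improves on it unless $w$ correlates with a product in which position $a$ belongs to a factor of order at most $s$. The position $a$ is arbitrary, which allows the inequality to be iterated.

The next theorem provides few test functions that suffice to compare non-negative polynomials. It is proved, together with its corollary, in Appendix B.

**Theorem 2.3.** a) *There is $A=A(r)\ge2$ such that the following holds for $0<\epsilon\le1$ and*
$$\mathcal H(\epsilon)=\epsilon^{-2}m^s+\epsilon^{-A}m^{s-1}\log 2m .$$
*There is a set $\mathcal G$ of polynomials of degree at most $r$ and norm at most $C$, with $\log|\mathcal G|\le C\mathcal H(\epsilon)$, such that every polynomial $W$ of degree at most $r$ with $\|W\|\le1$ admits $g\in\mathcal G$ satisfying*
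$$|\langle F-F',W-g\rangle|\le\tfrac18\|F-F'\|+C\epsilon(\bar F+\bar F')\qquad\text{for all }F,F'\in\mathcal P.\tag{2.1}$$

b) *If $r\in\{2,3\}$, the same holds with $\mathcal H(\epsilon)=\epsilon^{-2}m+\epsilon^{-2r}$, provided the last term of (2.1) is multiplied by $(\log2m)^{r-2}$.*

From now on, $\kappa=1/(2A)$.

**Corollary 2.4.** *Let $\mathcal N(\epsilon)$ be the smallest number of balls of radius $\epsilon$ that cover $\{F\in\mathcal P:\bar F=1\}$. For $m^{-\kappa}\le\epsilon\le1/3$,*
$$\log\mathcal N(\epsilon)\asymp m^{\lfloor r/2\rfloor}\epsilon^{-2}.$$
*The lower bound already holds for sums of squares of polynomials of degree $s$.*

## 3. Non-parametric intensity estimation

### 3.1. Model assumptions

We observe independent PPPs $N_1,\dots,N_n$ on $[0,1]$ with common intensity $\lambda\in L^2$. Put $\phi_0=1$ and, for $j\ge1$, $\phi_j(t)=\sqrt2\cos(2\pi jt)$ and $\phi_{-j}(t)=\sqrt2\sin(2\pi jt)$. Let $\beta_j=\langle\lambda,\phi_j\rangle$.

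For symmetric weights $\gamma_j\in[1,\infty]$ with $\gamma_0=1$, consider the class
$$\Lambda(\gamma,L)=\Big\{\lambda\ge0:\ \|\lambda\|_\gamma^2=\sum_j\gamma_j^2\beta_j^2\le L^2\Big\}$$
and the minimax risk
$$\mathcal R_n(\gamma)=\inf_{\widetilde\lambda}\ \sup_{\lambda\in\Lambda(\gamma,L)}\mathbb E\|\widetilde\lambda-\lambda\|^2 .$$
An infinite weight forces the corresponding coefficient to vanish. Constants may now also depend on $L$.

The projection estimator on a finite symmetric set $J$ of frequencies uses the empirical coefficients $n^{-1}\sum_i\int\phi_j\,dN_i$, $j\in J$. Its risk is
$$\beta_0|J|/n+\sum_{j\notin J}\beta_j^2.\tag{3.1}$$

### 3.2. Minimax theory for monotone weights

For monotone weights, neither of the conditions (C1) and (C2) of [Kro16] is needed for the optimality of projection estimators. The proof, in Appendix C, is a standard localization argument using Fejér kernels.

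**Proposition 3.1.** *If $\gamma_j$ is non-decreasing in $|j|$, then, with constants depending only on $L$,*
$$\mathcal R_n(\gamma)\asymp\min_{k\ge0}\Big\{\gamma_{k+1}^{-2}+\frac{2k+1}n\Big\}.$$

In particular, if $\gamma_j=1$ on a centred interval of $D$ frequencies and $\gamma_j=\infty$ elsewhere, the risk is of order $\min\{1,D/n\}$.

### 3.3. Minimax theory for lacunary spectra

Fix positive integers $\omega_1,\omega_2,\dots$ with $\omega_{i+1}\ge5\omega_i$, and let
$$S_d=\Big\{\sum_{i=1}^d\alpha_i\omega_i:\ \alpha_i\in\{-1,0,1\},\ \sum_i|\alpha_i|\le r\Big\}.$$
Then $|S_d|\asymp d^r$. Let $\gamma^{(d)}$ equal $1$ on $S_d$ and $\infty$ elsewhere, and set
$$\Psi_n=\min\Big\{1,\ \Big(\frac{d^s}n\Big)^{1/2}+n^{-1/(r+1)},\ \frac{d^r}n\Big\}.$$

The following main theorem is proved in Appendices C and D.

**Theorem 3.2.** *Let $d\ge r\ge2$ and $s=\lfloor r/2\rfloor$, and write $\mathcal R_n=\mathcal R_n(\gamma^{(d)})$.*

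a) *For all $n$, we have $\Psi_n\lesssim\mathcal R_n\lesssim\min\{1,(d^s/n)^\kappa,d^r/n\}$. Hence, along any sequence $d=d_n$,*
$$\mathcal R_n\to0\quad\Longleftrightarrow\quad n/d^{\lfloor r/2\rfloor}\to\infty .$$

b) *If $n\le d^{s+\kappa}$, then $\mathcal R_n\asymp\min\{1,(d^s/n)^{1/2}\}$.*

c) *For all $n$, we have $\mathcal R_n\asymp\Psi_n$ if $r=2$, and $\mathcal R_n\lesssim\Psi_n\log^2d$ if $r=3$.*

**Remark 3.3.** Every projection estimator has maximum risk at least $c\min\{1,d^r/n\}$ over this class. Indeed, by (3.1) it either pays the variance of all frequencies in $S_d$, or it has constant bias at one of the intensities $\frac L2(1+\cos2\pi jt)$, $j\in S_d$.

**Remark 3.4.** The theorem determines the consistency threshold for every $r$. It determines the exact order of the risk for $n\le d^{s+\kappa}$ and for $n\ge d^{r+1}$. Between these ranges a logarithmic gap remains for $r=3$, and for $r\ge4$ we have not proved that $\Psi_n$ is the correct order. Our value of $\kappa$ is small, and the estimator is not computationally efficient.

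The gain also occurs for a fixed ellipsoid. For $p>0$ and $d\ge1$, put $\gamma_j=d^{rp}$ on $S_d\setminus S_{d-1}$, and put $\gamma_j=\infty$ outside $\bigcup_dS_d$. The $k$-th smallest weight is of order $k^p$. Arranged monotonically, these weights would give the Sobolev rate $n^{-2p/(2p+1)}$.

**Corollary 3.5.** *Suppose that $4rp\le\kappa$, or that $r=2$ and $p\le1/4$. Then, with constants that also depend on $p$,*
$$\mathcal R_n(\gamma)\asymp n^{-2rp/(s+4rp)}.$$

For $r=2$ and $p<1/4$, this is $n^{-4p/(8p+1)}$, which is faster than the Sobolev rate by a power of $n$.

## Appendix A. Proof of Theorem 2.1

### A.1. Notation and preparatory results

Bonami's inequality [Bon70] states that a polynomial $P$ of degree at most $k$ in independent uniform signs satisfies
$$\|P\|_q\le(q-1)^{k/2}\|P\|_2,\qquad q\ge2.\tag{A.1}$$
By Minkowski's inequality, it also holds for the Euclidean norm of an array of such polynomials.

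We may assume $\bar F=1$ and, by the symmetry of $T_j$, that $a=1$. From (A.1) and $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ we obtain
$$|T_k|\le\|F\|\le3^r,\qquad 0\le k\le r.\tag{A.2}$$

We need three elementary facts about tensors.

- **(T1)** $|w_Iw_I^\top|\le\|w\|_I\,|w|$.
- **(T2)** If $u$ occupies the positions in $J$ and $u'$ the others, then $\|u\otimes u'\|_I\le\|u\|_{I\cap J}\,|u'|$.
- **(T3)** Let $u$ arise from $w$ by contracting the positions outside $J$ against a unit tensor. Then $\|u\|_I\le\|w\|_I$ for $I\subset J$, and slices at a position in $J$ do not increase in norm.

Fact (T2) holds because the matrix in question is a Kronecker product. Fact (T3) follows from the variational definitions of the norms.

**Lemma A.1.** *There are constants $0\le c_p\le C$ such that, for all $x^1,\dots,x^j\in[-1,1]^m$,*
$$|\langle T_j,x^1\otimes\dots\otimes x^j\rangle|\le\sum_{p}c_p\Big\langle T_{2(p_1+\dots+p_j)},\ \bigotimes_{b=1}^j(x^b)^{\otimes2p_b}\Big\rangle,$$
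*where the sum is over $p\in\mathbb N_0^j$ with $p_1+\dots+p_j\le s$.*

*Proof.* By multilinearity, $F\ge0$ on $[-1,1]^m$. Thus $P(\rho)=F(j^{-1}\sum_b\rho_bx^b)$ is non-negative on $[-1,1]^j$. It has degree at most $r$ in at most $r$ variables. By equivalence of norms, each of its coefficients is bounded in absolute value by $C\int|P|=C\int P$.

The coefficient of $\rho_1\cdots\rho_j$ is $j!\,j^{-j}\langle T_j,x^1\otimes\dots\otimes x^j\rangle$. Only monomials with all exponents even contribute to $\int P$. ∎

From now on, $x^2,\dots,x^j$ are independent uniform sign vectors. Let $w_i$ be the slices of $w$ at position $1$, and define
$$v_i=\langle w_i,x^2\otimes\dots\otimes x^j\rangle,\qquad y_i=(v_i\wedge1)\vee(-1),\qquad\zeta=y-v .$$
We shall apply Lemma A.1 with $x^1=y$. By (A.2) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E\langle T_j,y\otimes x^2\otimes\dots\otimes x^j\rangle-\langle T_j,w\rangle\big|\le C(\mathbb E|\zeta|^2)^{1/2}.\tag{A.3}$$

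For $B\subset\{2,\dots,j\}$, put $x^B=(x^b)_{b\in B}$ and $\Sigma_B=\mathbb E[vv^\top\mid x^B]$. The next lemma iterates the fourth-moment case of the non-commutative Khintchine inequality [LP86].

**Lemma A.2.** $\displaystyle\mathbb E|\Sigma_B|^2\le3^{|B|}\max_{1\in I\subset\{1\}\cup B}|w_Iw_I^\top|^2$.

*Proof.* Let $M=\sum_k\varepsilon_kM_k$ with independent signs $\varepsilon_k$ and fixed matrices $M_k$. Expand $\mathbb E\operatorname{tr}(MM^\top MM^\top)$ into pairings and use $\operatorname{tr}((M_kM_l^\top)^2)\le|M_kM_l^\top|^2$. This gives
$$\mathbb E|MM^\top|^2\le\Big|\sum_kM_kM_k^\top\Big|^2+2\Big|\sum_kM_k^\top M_k\Big|^2 .$$
The two squared norms on the right are the values of $|\widetilde M\widetilde M^\top|^2$ for the matrices $\widetilde M$ obtained by adding $k$ to the column index and to the row index, respectively.

Now $\Sigma_B=u_{\{1\}}u_{\{1\}}^\top$, where $u$ arises from $w$ by contracting each position $b\in B$ against $x^b$. Apply the displayed inequality once for each $b\in B$. ∎

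**Lemma A.3.** *Let $R\ge1$, $|w|\le R$ and $\nu_1(w)\le R^{-2}$. Then*
$$|\langle T_j,w\rangle|\le C+C\sum_{1\in I,\ |I|=s}|\langle T_{2s},w_Iw_I^\top\rangle| ,$$
*where $w_Iw_I^\top$ is read as a tensor of order $2s$.*

*Proof.* All moments used below have order $q$ bounded in terms of $r$. Since $|\zeta_i|\le v_i^2$, inequality (A.1) gives
$$\big\||\zeta|\big\|_q\le C\Big(\sum_i|w_i|^4\Big)^{1/2}\le C\nu_1(w)|w|\le C/R,\qquad\big\||v|\big\|_q\le CR.\tag{A.4}$$
By (A.3), it suffices to bound the expectation of each term on the right of Lemma A.1.

Fix $p$ and let $B=\{b\ge2:p_b>0\}$. The term is $c_p\langle Z,y^{\otimes2p_1}\rangle$, where $Z$ is the contraction of $T=T_{2(p_1+\dots+p_j)}$ against $\bigotimes_{b\in B}(x^b)^{\otimes2p_b}$. As $T$ is symmetric and vanishes on diagonals,
$$\mathbb E|Z|^2=|T|^2\prod_{b\in B}(2p_b)!\le C .$$
By (A.1), the higher moments of $|Z|$ are bounded too. This settles the case $p_1=0$. If $p_1\ge1$, then $|B|\le s-1$, and we distinguish two cases.

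*Case $|B|\le s-2$.* Obtain $v',y',\zeta'$ by keeping $x^B$ and resampling the other sign vectors. Since $Z$ depends only on $x^B$,
$$|\mathbb E\langle Z,y^{\otimes2p_1}\rangle|^2\le C\,\mathbb E\big|\mathbb E[y^{\otimes2p_1}\mid x^B]\big|^2=C\,\mathbb E\langle y,y'\rangle^{2p_1}.$$
Every set $I$ in Lemma A.2 has fewer than $s$ elements. Hence (T1) gives $\mathbb E\langle v,v'\rangle^2=\mathbb E|\Sigma_B|^2\le C$. By (A.1), both $\langle v,v'\rangle$ and $|\Sigma_B|$ have bounded moments.

Conditionally on $x^B$ and the resampled vectors, $\langle v,\zeta'\rangle$ is a polynomial with second moment at most $|\Sigma_B||\zeta'|^2$. By (A.1), (A.4) and Hölder's inequality, it has bounded moments. The same holds for $\langle\zeta,v'\rangle$ by symmetry, and for $\langle\zeta,\zeta'\rangle$ by (A.4). Therefore $\mathbb E\langle y,y'\rangle^{2p_1}\le C$.

*Case $|B|=s-1$.* Now $p_b=1$ for every $b\in I=\{1\}\cup B$, and $Z$ is a matrix. By (A.4),
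$$\mathbb E|y^\top Zy-v^\top Zv|\le\mathbb E\big[|Z|(2|v||\zeta|+|\zeta|^2)\big]\le C .$$
For $h\ne h'$, a uniform sign vector satisfies $\mathbb E[x_hx_{h'}x_kx_{k'}]=\delta_{hk}\delta_{h'k'}+\delta_{hk'}\delta_{h'k}$. Average first over the sign vectors outside $B$, and then use this identity for each $b\in B$. Since $T_{2s}$ is symmetric and vanishes on diagonals, we obtain
$$\mathbb E[v^\top Zv]=2^{s-1}\langle T_{2s},w_Iw_I^\top\rangle .\qquad∎$$

### A.2. Proof of Theorem 2.1

*Part a).* By scaling, assume $\mu_1(w)\le1$ and $\nu_1(w)|w|^5\le1$. We must show $|\langle T_j,w\rangle|\le C$. If $|w|\le1$, this follows from (A.2). Otherwise put $R=|w|$, so that $\nu_1(w)\le R^{-5}$. By Lemma A.3, it suffices to bound $|\langle T_{2s},w_Iw_I^\top\rangle|$ for a fixed $I\ni1$ with $|I|=s$. Relabel the positions so that $I=[s]$.

Write $w_Iw_I^\top=\sum_k\sigma_k^2\,q_k\otimes q_k$ with orthonormal tensors $q_k$ of order $s$. We have $\sigma_k\le1$ and $\sum_k\sigma_k^2=R^2$. The terms with $\sigma_k\le1/R$ have total Euclidean norm at most $1$, so they contribute at most $C$. For the other terms, (T3) gives $\nu_1(q_k)\le\nu_1(w)/\sigma_k\le R^{-4}$.

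For $l\ge1$, set
$$G_l=\sum_{\sigma_k>1/R}\sigma_k^{2^l}\,q_k\otimes q_k,\qquad a_l=|\langle T_{2s},G_l\rangle| .$$
Then $|G_l|\le R$, so $\sup_la_l<\infty$.

Let $1\in J\subset[2s]$ with $|J|\le s$ and $J\neq[s]$. Then $|J\cap[s]|<s$, and (T2) gives $\|G_l\|_J\le R^2R^{-4}=R^{-2}$. The same bound holds for the slices at position $1$. Thus $\nu_1(G_l)\le R^{-2}$, and (T1) gives $|(G_l)_J(G_l)_J^\top|\le1$ for these $J$. For $J=[s]$, we have $(G_l)_J(G_l)_J^\top=G_{l+1}$.

Lemma A.3, applied to $tG_l$ with $0<t\le1$, therefore yields
$$t\,a_l\le C_1+C_1t^2a_{l+1}$$
for some $C_1=C_1(r)\ge1$. With $t=1/(2C_1)$, this reads $a_l\le2C_1^2+a_{l+1}/2$. Taking suprema gives $a_1\le4C_1^2$, as required.

*Part b).* Here $s=1$, and the case $j=1$ follows from (A.2).

For $j=2$ we use Krivine's inversion of the arcsine law [Kri79]. Let $U$ be a symmetric matrix of operator norm at most $1$, and let $U^\circ$ be its off-diagonal part. The operator norm is submultiplicative for entrywise products. Hence the entrywise sine $\sin(U^\circ/4)$ has norm at most $\sinh(1/2)<1$.

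Let $x$ be the vector of signs of a centred Gaussian vector with covariance $\mathrm{Id}\pm\sin(U^\circ/4)$. Its moments of odd order vanish, and $\mathbb E[x_ix_k]=\pm U_{ik}/(2\pi)$ for $i\ne k$. Since $r\le3$,
$$0\le\mathbb EF(x)=1\pm\langle T_2,U\rangle/(2\pi).$$
Thus $T_2$ has nuclear norm at most $2\pi$, which proves the case $j=2$.

For $j=r=3$, put $q=2+\log m$ and assume $\|w\|_{\{1\}}\le1/(eq)$. By (A.1), $\mathbb E\zeta_i^2\le\mathbb E|v_i|^q\le e^{-q}$, so $\mathbb E|\zeta|^2\le1$. The matrix $\mathbb E[yy^\top]\preceq2\mathbb E[vv^\top]+2\mathbb E[\zeta\zeta^\top]$ then has operator norm at most $4$. Hence $|\mathbb E\langle T_2,y\otimes y\rangle|\le8\pi$. Lemma A.1 and (A.3) give $|\langle T_3,w\rangle|\le C$. ∎

## Appendix B. Proofs of Theorem 2.3 and Corollary 2.4

### B.1. Notation and preparatory results

Write $H^I$ for the tensor product of the copies of $\mathbb R^m$ at the positions in $I$.

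**Lemma B.1.** *Let $a\in J\subset[j]$, where $j\le r$. Let $V\subset H^{[j]\setminus J}$ be a subspace of dimension $D\ge1$, and let $w\in V\otimes H^J$ with $|w|\le1$. For $0<\epsilon\le1$, the tensor $w$ is the sum of a remainder $e$ with*
$$|e|\le1,\qquad\mu_a(e)\le C\epsilon,\qquad\nu_a(e)\le C\epsilon^6,$$
*and of at most $C$ pieces of norm at most $1$. Each piece lies in a space $V\otimes V_I\otimes H^{J\setminus I}$, where $a\in I\subset J$ and $V_I\subset H^I$ has one of the following types:*

1. *$|I|=s$ and $\dim V_I\le\epsilon^{-2}$;*
2. *$|I|<s$ and $\dim V_I\le(D/\epsilon)^C$;*
3. *$I=\{a\}$ and $V_I$ is spanned by at most $(D/\epsilon)^C$ coordinate vectors.*

*Proof.* Put $\tau_s=\epsilon$ and $\tau_k=(\epsilon/D)^{6^{s-k}}$ for $0\le k<s$. Then $\tau_{k-1}\le\tau_k^3$.

Start with $e=w$ and remove the slices at position $a$ whose norm exceeds $\tau_0$. There are at most $\tau_0^{-2}$ of them, and they form a piece of type 3.

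Next, go through the sets $I$ with $a\in I\subset J$ and $|I|\le s$, in order of increasing cardinality. At the step for $I$, remove the terms $\sigma_kq_k\otimes u_k$ of the singular value decomposition of $e_I$ for which $\sigma_k>\tau_{|I|}$. There are at most $\tau_{|I|}^{-2}$ of them. The removal is an orthogonal projection acting on the positions in $I$. It therefore produces a piece of type 1 or 2 and leaves $e$ in the unit ball of $V\otimes H^J$.

We claim that after $h$ such steps, every set $I'$ treated so far satisfies
$$\|e\|_{I'}\le2^h\tau_{|I'|}.\tag{B.1}$$
Consider step $h+1$, with set $I$. The claim is clear for $I'=I$. The same removal can also be written as an orthogonal projection acting on the positions outside $I$. Hence it increases neither the norms of the slices at $a$ nor $\|e\|_{I'}$ for $I'\subset I$.

If $I'\not\subset I$ was treated earlier, then so was $I\cap I'$, and $|I\cap I'|<|I'|\le|I|$. By (T2) and (T3), with $e$ denoting the tensor before the step,
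$$\|\sigma_kq_k\otimes u_k\|_{I'}\le\|e\|_{I\cap I'}\le2^h\tau_{|I'|-1}.$$
The step thus increases $\|e\|_{I'}$ by at most $2^h\tau_{|I|}^{-2}\tau_{|I'|-1}\le2^h\tau_{|I'|}$. This proves (B.1).

Finally, let $a\in I\not\subset J$ with $|I|\le s$, so that $|I\cap J|<s$. Expand the final remainder along an orthonormal basis of $V$. Then (T2), (T3) and (B.1) give
$$\|e\|_I\le D\|e\|_{I\cap J}\le CD\tau_{s-1}\le C\epsilon^6 .$$
Together with (B.1) and the bound $\tau_0$ on the slices, this proves the assertions about $e$. ∎

Let $\rho$ denote the Hamming distance. By Hoeffding's inequality, a ball of radius $D/4$ in $\{-1,1\}^D$ has at most $2^De^{-D/8}$ points. A greedy choice therefore gives the following packing bound.

- **(P)** Every $\Theta\subset\{-1,1\}^D$ contains at least $2^{-D}|\Theta|e^{D/8}$ points at mutual distance greater than $D/4$.

**Lemma B.2.** *Let $Q=\binom{\lfloor m/2\rfloor}s$ and $1\le\ell\le Q$. There are sums of squares $F_\theta\in\mathcal P$, indexed by $\theta\in\{-1,1\}^{\ell Q}$, with $\bar F_\theta=2$ and*
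$$\|F_\theta-F_{\theta'}\|^2\ge\frac{16\rho(\theta,\theta')}{\ell^2Q}.$$
*At least half of them satisfy $\|F_\theta-2\|^2\le20/\ell$.*

*Proof.* Take two disjoint sets of $\lfloor m/2\rfloor$ variables. Let $u_1,\dots,u_Q$ and $u_1',\dots,u_Q'$ be their multilinear monomials of degree $s$. On the cube, define
$$F_\theta=\frac1\ell\sum_{i=1}^\ell\Big(u_i+Q^{-1/2}\sum_{k=1}^Q\theta_{ik}u_k'\Big)^2 .$$
The mean is $2$, and the coefficient of $u_iu_k'$ is $2\theta_{ik}/(\ell\sqrt Q)$. This gives the separation.

At a fixed point of the cube and for uniform $\theta$, the $\ell$ squares are independent, with mean $2$ and second moment at most $10$. Hence $\mathbb E_\theta\|F_\theta-2\|^2\le10/\ell$, and Markov's inequality gives the last assertion. ∎

### B.2. Proof of Theorem 2.3

Let $w$ have order $1\le j\le r$ and $|w|\le1$. Apply Lemma B.1 with $J=[j]$ and $V=\mathbb R$. Apply it again to each non-zero piece, with $V\otimes V_I$ and $J\setminus I$ in place of $V$ and $J$, and continue until no positions remain.

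There are at most $r$ generations. We obtain at most $C$ remainders and at most $C$ final pieces, and all dimensions are at most $\epsilon^{-C}$. By Theorem 2.1 a), the sum $e$ of the remainders satisfies
$$|\langle T_j,e\rangle|\le C\epsilon\bar F\qquad\text{for all }F\in\mathcal P.\tag{B.2}$$

Each final piece has the form $(\bigotimes_{I\in\pi}U_I)z$. Here $\pi$ is a partition of $[j]$, the map $U_I:\mathbb R^{D_I}\to V_I$ is an isometry, and $|z|\le1$.

Fix a small $\eta=\eta(r)$. The unit ball of a $k$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^k$. Use such nets for $z$ in the Euclidean norm, and for the maps $U_I$ of types 1 and 2 in the operator norm. For type 3, list the at most $m^{D_I}$ coordinate embeddings. Each piece is then approximated within $(r+1)\eta$.

The logarithm of the number of choices is at most:

- $C\epsilon^{-2}m^s$ for a map of type 1;
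- $C\epsilon^{-C}m^{s-1}$ for a map of type 2;
- $\epsilon^{-C}\log m$ for a map of type 3;
- $C\epsilon^{-C}$ for $z$, the partition and the dimensions.

For suitable $A$, there is consequently a set of at most $\exp(C\mathcal H(\epsilon))$ tensors of norm at most $C$, independent of $w$, that contains a point within $C\eta$ of $w-e$.

Now $\langle F,W\rangle=\sum_jj!\langle T_j,W_j\rangle$, where the coefficient tensors $W_j$ of $W$ have norm at most $1$. For $j\ge1$, let $g_j$ be the point just constructed for $w=W_j$. Choose $g_0$ near $W_0$ in an $\eta$-net of $[-1,1]$. Let $g$ be the polynomial of degree at most $r$ representing the functional $F\mapsto\sum_jj!\langle T_j,g_j\rangle$. By (B.2),
$$|\langle F-F',W-g\rangle|\le C\eta\|F-F'\|+C\epsilon(\bar F+\bar F').$$
The first constant does not depend on $\eta$. Choosing $C\eta\le1/8$ proves a).

For b), omit the removal of slices in Lemma B.1 and use Theorem 2.1 b). Only type 1 occurs, and $z$ has at most $\epsilon^{-2r}$ entries. ∎

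### B.3. Proof of Corollary 2.4

Consider the members of $\mathcal P$ with mean one in a ball of radius $\delta\le3^r$ around a polynomial $F_0$ of degree at most $r$. Apply Theorem 2.3 a) with parameter $c\delta$, and assign to each such $F$ the element $g$ belonging to $W=(F-F_0)/\delta$. If $F$ and $F'$ receive the same $g$ and $c$ is small, then
$$\|F-F'\|^2/\delta\le\tfrac14\|F-F'\|+\delta/8 .$$
Hence $\|F-F'\|\le\delta/2$, and these members are covered by $\exp(C\mathcal H(c\delta))$ balls of radius $\delta/2$.

Start from (A.2) and halve the radius repeatedly. Summing geometric series gives $\log\mathcal N(\epsilon)\lesssim\mathcal H(\epsilon)$. For $\epsilon\ge m^{-\kappa}$ we have $\epsilon^{-A}\le\sqrt m$, so $\mathcal H(\epsilon)\lesssim m^s\epsilon^{-2}$.

For the lower bound, use Lemma B.2 with $\ell=\min\{Q,\lfloor1/(9\epsilon^2)\rfloor\}\asymp\epsilon^{-2}$. By (P), at least $e^{\ell Q/8}$ of the functions $F_\theta/2$ are at mutual distance at least $\ell^{-1/2}\ge3\epsilon$. ∎

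## Appendix C. Proofs of the lower bounds

### C.1. A preparatory result

**Lemma C.1.** *Let $K\ge1$ and $\Theta\subset\{-1,1\}^D$ with $|\Theta|\ge2^{D-1}$. Suppose that functions $h_\theta$, $\theta\in\Theta$, satisfy*
$$h_\theta\ge-K,\qquad\|h_\theta\|_\gamma\le K,\qquad\|h_\theta\|^2\le\frac{KD}n,\qquad\|h_\theta-h_{\theta'}\|^2\ge\frac{\rho(\theta,\theta')}{Kn}.$$
*Then $\mathcal R_n(\gamma)\ge c(K,L)\,D/n$.*

*Proof.* For $0<\eta\le1/K$, the functions $\lambda_\theta=\frac L2(1+\eta h_\theta)$ belong to $\Lambda(\gamma,L)$. The Kullback–Leibler divergence of the law of the sample under $\lambda_\theta$ from its law under $\lambda_*=L/2$ is
$$n\int\Big(\lambda_\theta\log\frac{\lambda_\theta}{\lambda_*}-\lambda_\theta+\lambda_*\Big)\le\frac{nL\eta^2}2\|h_\theta\|^2\le\frac D{40},$$
provided $\eta=\eta(K,L)$ is small.

If $D\ge28$, then (P) provides at least $e^{D/10}$ of these intensities at mutual squared distance at least $cD/n$. By Fano's inequality [Tsy09, Chapter 2], every test between them has average error probability at least $1-(D/40+\log2)/(D/10)\ge1/2$. This gives the assertion.

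If $D<28$, apply the two-point bound to the constant intensities $\lambda_*$ and $\lambda_*(1+\eta n^{-1/2})$. ∎

### C.2. Proof of Proposition 3.1

The upper bound follows from (3.1).

Let $k\ge0$ be minimal with $\gamma_{k+1}^{-2}<(2k+3)/n$, and put $D=k+1$. The minimum in the proposition is at most $4D/n$. Moreover, $D/n\le\gamma_k^{-2}\le1$ by the minimality of $k$.

Consider the translated Fejér kernels
$$\psi_l(t)=\frac1D\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)e^{2\pi\mathrm ij(t-l/D)},\qquad 1\le l\le D.$$
They are non-negative, have degree $k$, and sum to $1$. Parseval's identity, restricted to $-D/2<j\le D/2$, gives $\|\sum_lc_l\psi_l\|^2\ge\sum_lc_l^2/(4D)$.

The functions $h_\theta=\sqrt{D/n}\sum_l\theta_l\psi_l$ are bounded by $\sqrt{D/n}\le\gamma_k^{-1}$. They therefore satisfy the conditions of Lemma C.1 with $K=1$. ∎

### C.3. The lower bound in Theorem 3.2

For a multilinear polynomial $F$ of degree at most $r$ in $d$ variables, set
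$$F^\flat(t)=F(\cos2\pi\omega_1t,\dots,\cos2\pi\omega_dt).$$
This function has spectrum in $S_d$ and is bounded below by the minimum of $F$ on the cube. By orthogonality, $2^{-r/2}\|F\|\le\|F^\flat\|\le\|F\|$.

*Sums of squares.* Use Lemma B.2 with $m=d$. For $Q\le n\le d^{3s}$, take
$$\ell=\min\{Q,\lfloor\sqrt{n/Q}\rfloor\}\asymp(n/d^s)^{1/2},\qquad D=\ell Q .$$
Let $h_\theta=(F_\theta-2)^\flat$ for those $\theta$ with $\|F_\theta-2\|^2\le20/\ell$. Since $\ell^2Q\asymp n$, Lemma C.1 gives $\mathcal R_n\gtrsim(d^s/n)^{1/2}$. The risk is non-increasing in $n$, so
$$\mathcal R_n\gtrsim\min\{1,(d^s/n)^{1/2}\}\qquad\text{for all }n\le d^{3s}.\tag{C.1}$$

*Random coefficients.* Put $b=\min\{d,\max\{r,\lfloor n^{1/(r+1)}\rfloor\}\}$ and $D=\binom br$. Consider
$$P_\theta(x)=n^{-1/2}\sum_{I\subset[b],\,|I|=r}\theta_I\prod_{i\in I}x_i .$$
By Hoeffding's inequality and a union bound over the $2^b$ points of the cube, at least half of the vectors $\theta$ satisfy
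$$P_\theta\ge-\sqrt{2D(b+1)/n}\ge-C .$$
Also $\|P_\theta\|^2=D/n\le C$. Lemma C.1 with $h_\theta=P_\theta^\flat$ gives
$$\mathcal R_n\gtrsim\min\{n^{-1/(r+1)},d^r/n\}.\tag{C.2}$$

For $n\le d^{3s}$, the bounds (C.1) and (C.2) together give $\mathcal R_n\gtrsim\Psi_n$. For $n>d^{3s}$ we have $(d^s/n)^{1/2}\le n^{-1/3}\le n^{-1/(r+1)}$, and (C.2) suffices. ∎

## Appendix D. Proofs of the upper bounds

### D.1. Construction of the estimator

Let $\mathcal C$ be the class of all $\lambda\ge0$ with $\|\lambda\|\le L$ and spectrum in $\bigcup_kS_k$. Let $\Pi_d$ be the projection onto the frequencies in $S_d$.

**Lemma D.1.** *Let $0<\epsilon\le1$, and take $\mathcal H$ from Theorem 2.3 a) with $m=2d$. There is an estimator $\widehat\lambda$ with*
$$\sup_{\lambda\in\mathcal C}\mathbb E\|\widehat\lambda-\Pi_d\lambda\|^2\lesssim\epsilon^2+\mathcal H(\epsilon)/n .$$
*For $r\le3$, one may take $\mathcal H$ from part b) if $\epsilon^2$ is multiplied by $(\log d)^{2(r-2)}$.*

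*Proof.* *Passage to the cube.* Put $\omega_{-i}=-\omega_i$. For a set $I\subset\{\pm1,\dots,\pm d\}$ containing no pair $\{i,-i\}$, let $\chi_I=\prod_{i\in I}\phi_{\omega_i}$. By lacunarity, the signed sums of $\omega_1,\omega_2,\dots$ have unique representations. Hence the $\chi_I$ are orthonormal, those with $|I|\le r$ span the range of $\Pi_d$, and those with $|I|>r$ are orthogonal to $\mathcal C$.

For $\lambda\in\mathcal C$ and $x\in\{-1,1\}^{2d}$, integrate $\lambda$ against a Riesz product:
$$F_\lambda(x)=\int_0^1\lambda\prod_{i=1}^d\Big(1+\frac{x_i\phi_{\omega_i}+x_{-i}\phi_{-\omega_i}}2\Big)\,dt=\sum_I2^{-|I|}\langle\lambda,\chi_I\rangle\prod_{i\in I}x_i .$$
Every factor of the product is non-negative. Thus $F_\lambda\in\mathcal P$ and $\bar F_\lambda=\beta_0\le L$. Moreover, $\|F_\lambda-F_{\lambda'}\|\ge2^{-r}\|\Pi_d(\lambda-\lambda')\|$.

For $g\in\mathcal G$, we have $\langle F_\lambda,g\rangle=\langle\lambda,f_g\rangle$ for a function $f_g$ in the range of $\Pi_d$ with $\|f_g\|\le C$. Applying (2.1) with $W$ equal to the normalized difference $F_\lambda-F_{\lambda'}$ gives
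$$\|\Pi_d(\lambda-\lambda')\|\le C\max_{g\in\mathcal G}|\langle\lambda-\lambda',f_g\rangle|+C\epsilon,\qquad\lambda,\lambda'\in\mathcal C.\tag{D.1}$$

*Estimation of the linear functionals.* Every $f$ with spectrum in $S_d$ satisfies $\|f\|_4\le C\|f\|$. Indeed, there is no non-trivial relation $\sum_{i\ge1}\alpha_i\omega_i=0$ with integers $|\alpha_i|\le4$. The fourth moment is therefore the same as for independent uniform angles, for which the inequality is due to Bonami [Bon70]. Hence
$$\operatorname{Var}\Big(\int f_g\,dN_1\Big)=\int f_g^2\lambda\le\|f_g\|_4^2\|\lambda\|\le C .$$

Let $K=1+\lceil8\log(|\mathcal G|/\epsilon^2)\rceil$, so that $K\lesssim\mathcal H(\epsilon)$. If $K>n$, the zero estimator suffices. Otherwise form $K$ disjoint groups of $\lfloor n/K\rfloor$ observations. Let $\widehat m_g$ be a median of the group means of $\int f_g\,dN_i$.

By Chebyshev's inequality, each group mean is within $C\sqrt{K/n}$ of $\langle\lambda,f_g\rangle$ with probability at least $3/4$. Hoeffding's inequality and a union bound then give
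$$\max_{g\in\mathcal G}|\widehat m_g-\langle\lambda,f_g\rangle|\le C\sqrt{K/n}\tag{D.2}$$
outside an event of probability at most $|\mathcal G|e^{-K/8}\le\epsilon^2$.

*Minimum distance.* Fix a dense sequence in $\mathcal C$. Let $\lambda^\circ$ be its first member that minimizes $\max_g|\widehat m_g-\langle\lambda^\circ,f_g\rangle|$ up to $\epsilon$, and put $\widehat\lambda=\Pi_d\lambda^\circ$. When (D.2) holds, (D.1) gives $\|\widehat\lambda-\Pi_d\lambda\|\lesssim\epsilon+\sqrt{K/n}$. In any case this distance is at most $2L$, which proves the first assertion. The second follows in the same way from Theorem 2.3 b). ∎

### D.2. Completion of the proof of Theorem 3.2

The bounds of order $1$ and $d^r/n$ are attained by the zero estimator and by the projection estimator on $S_d$. We may therefore assume $n\ge d^s$.

For a), use $\mathcal H(\epsilon)\lesssim\epsilon^{-A}d^s$ and choose $\epsilon^{A+2}=d^s/n$. Lemma D.1 gives $\mathcal R_n\lesssim(d^s/n)^{2/(A+2)}\le(d^s/n)^\kappa$. The consistency criterion follows, because $\Psi_n$ stays away from zero along any subsequence on which $n/d^s$ is bounded.

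For b), choose $\epsilon^4=d^s/n$. Then $\epsilon^{-A}\le d^{1/8}$, so $\mathcal H(\epsilon)\lesssim\epsilon^{-2}d^s$ and $\mathcal R_n\lesssim\epsilon^2$. This matches (C.1).

For c), choose $\epsilon^2=(d/n)^{1/2}+n^{-1/(r+1)}$, which we may assume to be at most $1$. Then $(\epsilon^{-2}d+\epsilon^{-2r})/n\le\epsilon^2$, and the second assertion of Lemma D.1 gives the claim. ∎

### D.3. Proof of Corollary 3.5

Constant intensities give $\mathcal R_n(\gamma)\gtrsim1/n$, so it suffices to consider large $n$. Put $d=\lceil n^{1/(s+4rp)}\rceil$, so that $(d^s/n)^{1/2}\asymp d^{-2rp}$.

We have $\Lambda(\gamma,L)\subset\mathcal C$ and $\|\lambda-\Pi_d\lambda\|^2\le L^2d^{-2rp}$. If $4rp\le\kappa$, then $n\le d^{s+\kappa}$, and the estimator used for Theorem 3.2 b) estimates $\Pi_d\lambda$ with risk at most $Cd^{-2rp}$. If $r=2$ and $p\le1/4$, then $n\le d^3$ and $n^{-1/3}\le(d/n)^{1/2}$. The estimator used for part c) then gives the same bound.

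For the lower bound, note that $Q\le n\le d^{3s}$ in both cases. The functions $h_\theta$ used for (C.1) satisfy $\|h_\theta\|_\gamma^2\le20d^{2rp}/\ell\le C$. Lemma C.1 therefore applies with the present weights and gives $\mathcal R_n(\gamma)\gtrsim d^{-2rp}$. ∎

## References

[BH31] H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Ann. of Math.* 32 (1931).

[Bir14] L. Birgé. Model selection for density estimation with $L_2$-loss. *Probab. Theory Related Fields* 158 (2014).

[Ble01] R. Blei. *Analysis in Integer and Fractional Dimensions.* Cambridge University Press, 2001.

[Ble06] G. Blekherman. There are significantly more nonnegative polynomials than sums of squares. *Israel J. Math.* 153 (2006).

[Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20 (1970).

[DJ94] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99 (1994).

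[DS14] A. De and R. A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. STOC* (2014).

[Efr09] S. Efromovich. Lower bound for estimation of Sobolev densities of order less 1/2. *J. Statist. Plann. Inference* 139 (2009).

[EI22] A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *Proc. STOC* (2022).

[EIS23] A. Eskenazis, P. Ivanisvili and L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis* (2023).

[JRW15] X. Jiang, G. Raskutti and R. Willett. Minimax optimal rates for Poisson inverse problems with physical constraints. *IEEE Trans. Inform. Theory* 61 (2015).

[Kan17] D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* 45 (2017).

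[Kri79] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31 (1979).

[Kro16] M. Kroll. Concentration inequalities for Poisson point processes with application to adaptive intensity estimation. arXiv:1612.07901 (2016).

[KX15] V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. *J. Mach. Learn. Res.* 16 (2015).

[LP86] F. Lust-Piquard. Inégalités de Khintchine dans $C_p$ ($1<p<\infty$). *C. R. Acad. Sci. Paris* 303 (1986).

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[OZ18] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. *Proc. APPROX/RANDOM* (2018).

[RB03] P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* 126 (2003).

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

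[Yat85] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13 (1985).

[Zyg59] A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge University Press, 1959.
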